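# Worst-Case Error of the Implicit Projection Method with Variable Parameters, with an Application to Hierarchical Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of the Xu–Ori implicit iteration when its parameters vary arbitrarily in an interval $[a,b]$. For general nonexpansive mappings there is no uniform rate of asymptotic regularity. For the projections onto $N$ intersecting closed convex sets in a Hilbert space, we determine the worst case exactly in the limit $N\to\infty$. In the range $N^{J+2}\ll n\ll N^{J+3}$, the worst relative distance from the $n$th iterate to one of the sets tends to $\rho^J$, where $\rho\in(0,1)$ is an explicit function of $a$ and $b$. The best decay exponent for $N$ sets is $(1+o(1))\log(1/\rho)/\log N$. For projections and slowly vanishing step sizes, we also prove that all weak cluster points of a bounded sequence generated by the perturbed implicit scheme solve the hierarchical variational inequality, provided that it is solvable and its operator is inverse-strongly monotone.

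## 1. Introduction

Let $T_1,\dots,T_N$ be nonexpansive self-maps of a real Hilbert space $H$ whose set $C$ of common fixed points is nonempty, and write $T_n:=T_{n \bmod N}$. For a monotone operator $A:H\to H$, the *hierarchical variational inequality* asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

We write $\mathrm{VI}(C,A)$ for its solution set. The hybrid steepest-descent method of Yamada [1] treats the strongly monotone case.

To approximate a point of $C$, Xu and Ori [2] proposed the implicit iteration

$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)T_nx_n.\tag{1.2}$$

Zeng and Yao [3] added a strongly monotone Lipschitz perturbation $F$. For inverse-strongly monotone $A$, Ceng, Ansari, Wong, and Yao [4] then considered

$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)(I-\lambda_n\mu F)T_n(x_n-\beta_nAx_n).\tag{1.3}$$

For solvable problems, they proved weak convergence to a point of $\mathrm{VI}(C,A)$ under the following main conditions:

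(i) $0<a\le\alpha_n\le b<1$;

(ii) $\beta_n\le\lambda_n$ and $\sum\lambda_n<\infty$;

(iii) $\|x_n-T_n(x_n-\beta_nAx_n)\|=o(\beta_n)$.

Condition (iii) prescribes a rate for a residual and cannot be checked in advance. This raises two questions. What rate does (i) guarantee for the residuals $\|x_n-T_ix_n\|$? Can (1.3) solve (1.1) without (iii)?

When $T_i$ is the metric projection $P_i$ onto a closed convex set $C_i$, (1.2) is the method of cyclic relaxed projections. Allowing its parameters to range over an interval is the standard hypothesis [5, 6]. For *unrelaxed* projections, several rates are known without regularity assumptions. Reich and Zalas [7] proved $d(x_n,C_i)=o(n^{-1/4})$ for convex sets and, using work of Badea and Seifert [8], $o(n^{-1/2})$ for subspaces. Evron et al. [9, 10] bounded the squared distances by $O(N^2/\sqrt n)$. Swartworth et al. [11] obtained $O(N^3/n)$ for their mean in the case of subspaces. Last-iterate bounds are also known for incremental methods with small steps [12] and for random orders [13].

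In this paper we show that variable parameters lead to a different law. Put

$$R(\alpha):=\frac{1+\alpha}{1-\alpha},\qquad \rho:=\frac{\sqrt{R(b)}-\sqrt{R(a)}}{\sqrt{R(b)}+\sqrt{R(a)}}.\tag{1.4}$$

For projections, let $\mathcal E_N(n)$ be the worst value of $\max_i d(x_n,C_i)$ when $d(x_0,C)\le1$. For fixed $a<b$ and each integer $J\ge0$, we prove that

$$\mathcal E_N(n)\longrightarrow\rho^J\quad\text{if } n/N^{J+2}\to\infty\text{ and }n/N^{J+3}\to0.\tag{1.5}$$

Thus each reduction of the error by the factor $\rho$ multiplies the required number of steps by about $N$. In particular, no bound of the form $cN^pn^{-\gamma}$ with fixed $\gamma>0$ holds, however short the interval $[a,b]$ is. The best exponent for $N$ sets is positive and asymptotic to $\log(1/\rho)/\log N$. For two general nonexpansive mappings, we show that there is no uniform rate at all. Finally, for projections and bounded iterates, we replace (ii) and (iii) by explicit step-size conditions under which all weak cluster points solve (1.1).

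The upper bound adapts two devices from elliptic regularity: Campanato's comparison with constant coefficients (see [14]) and Widman's hole filling [15]. The lower bound moves vectors by many nearby projections, an idea also used in [16], and assembles these moves into pulse-compression filters. The filters borrow complementary codes [17] and partial-fraction realizations [18] from signal processing.

## 2. Preliminaries

Fix $-1<a<b<1$. Negative parameters correspond to overrelaxation. Unless stated otherwise, $c$ denotes positive constants that depend only on $a$ and $b$. Define $\sigma\in(a,b)$ by $R_\sigma:=R(\sigma)=\sqrt{R(a)R(b)}$. The function

$$\chi(\alpha):=\frac{\alpha-\sigma}{1-\sigma\alpha}=\frac{R(\alpha)-R_\sigma}{R(\alpha)+R_\sigma}$$

maps $[a,b]$ onto $[-\rho,\rho]$.

A *step* with set $C_n:=C_{n\bmod N}$ and parameter $\alpha_n\in[a,b]$ is

$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)z_n,\qquad z_n:=P_nx_{n-1}.\tag{2.1}$$

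A *cycle* consists of $N$ consecutive steps. If $\alpha_n>0$, then $P_nx_n=z_n$, so (2.1) gives the unique solution of (1.2) with $T_n=P_n$. With $v_n:=x_{n-1}-x_n$, we have

$$2z_n=x_{n-1}+x_n-R(\alpha_n)v_n,\qquad\langle v_n,z_n-y\rangle\ge0\quad\forall y\in C_n.\tag{2.2}$$

**Lemma 2.1.** *Let $x\mapsto x-v$ and $x'\mapsto x'-v'$ be steps with the same set and parameters $\alpha,\alpha'$. Then*

$$\|(x-v)-(x'-v')\|^2+\langle v-v',R(\alpha)v-R(\alpha')v'\rangle\le\|x-x'\|^2.\tag{2.3}$$

*If $\alpha'=\sigma$, the inner product is at least $-\frac{\rho^2}{1-\rho^2}R(\alpha)\|v\|^2$.*

*Proof.* By (2.2), the projections $z,z'$ satisfy $\langle v-v',z-z'\rangle\ge0$. Substituting the formula for $2z$ and $2z'$ gives (2.3). For $\alpha'=\sigma$, the minimum of the inner product over $v'$ is

$$-\frac{(R(\alpha)-R_\sigma)^2}{4R_\sigma}\|v\|^2=-\frac{\chi(\alpha)^2}{1-\chi(\alpha)^2}R(\alpha)\|v\|^2.\qquad\square$$

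In particular, each step is nonexpansive, and

$$\|x_n-p\|^2+R(\alpha_n)\|v_n\|^2\le\|x_{n-1}-p\|^2,\quad\forall p\in C.\tag{2.4}$$

The next lemma is a local nonlinear counterpart of the subspace estimates in [7, 8, 11].

**Lemma 2.2.** *Run $k\ge2$ cycles with the constant parameter $\sigma$. Let $V_t^2$ be the sum of $\|v_n\|^2$ over cycle $t$, and let $V^2=\sum_{t=1}^kV_t^2$. Then*

$$V_t^2\le\frac{cNV^2}{k}\quad(k/2<t\le k),\qquad\max_i d(x_{kN},C_i)^2\le\frac{cN^2V^2}{k}.$$

*Proof.* Put $\delta_n=x_n-x_{n-N}$ and $w_n=v_n-v_{n-N}=\delta_{n-1}-\delta_n$. Let $D_t=\|\delta_{tN}\|$. For $t\ge2$, let $W_t^2$ be the sum of $\|w_n\|^2$ over cycle $t$. By (2.3),

$$D_t^2+R_\sigma W_t^2\le D_{t-1}^2.\tag{2.5}$$

For $n$ in cycle $t\ge2$, the vector $z_n-z_{n-N}=\delta_{n-1}-w_n/(1-\sigma)$ lies within $c\sqrt NW_t$ of $\delta_{tN}$. Sum $\langle v_n,z_n-z_{n-N}\rangle\ge0$ over this cycle. Since $\sum v_n=-\delta_{tN}$ and $\sum\|v_n\|\le\sqrt NV_t$, we get $D_t^2\le cNV_tW_t$. Hence (2.5) and the Cauchy–Schwarz inequality give

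$$(t-s)D_t^2\le\sum_{u=s+1}^tD_u^2\le cNVD_s,\qquad1\le s<t\le k.$$

Let $\Lambda=\max_t tD_t$. Taking $s=\lfloor t/2\rfloor$ yields $(tD_t)^2\le cNV\Lambda$ for $t\ge2$. Also $D_1\le\sqrt NV$. Thus $\Lambda\le cNV$.

Now let $s=\lfloor k/2\rfloor$. Since $|V_u-V_{u-1}|\le W_u$, any $t,t'>s$ satisfy

$$|V_t^2-V_{t'}^2|\le\sum_{u>s}(V_u+V_{u-1})W_u\le cVD_s\le cNV^2/k.$$

Some $t'>s$ has $V_{t'}^2\le2V^2/k$, which proves the first assertion. The second follows because every $z_n$ of the last cycle lies within $c\sqrt NV_k$ of $x_{kN}$. $\square$

The remaining lemmas serve the lower bound. They use complex Hilbert spaces, which we also regard as real ones. Fix an integer $\ell\ge\ell_0$, with $\ell_0=\ell_0(a,b)$ sufficiently large, and a unit vector $u_0\in\mathbb C^\ell$. We identify a finite-dimensional space $Y$ with $Y\otimes u_0\subset Y\otimes\mathbb C^\ell$. A *gate* is a normal operator on $Y$ whose eigenvalues have the form

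$$e^{-\delta+\mathrm i\psi},\qquad|\psi|\le\pi,\quad8R_\sigma|\psi|/\ell\le\delta\le1.\tag{2.6}$$

**Lemma 2.3.** *For every gate $G$, there are $\ell$ subspaces of $Y\otimes\mathbb C^\ell$ such that the corresponding steps, all with parameter $\sigma$, take each $y\in Y$ to $Gy$.*

*Proof.* By taking orthogonal sums, we may assume $Y=\mathbb C$ and $G=e^{-\delta+\mathrm i\psi}$. Put

$$w=e^{(-\delta+\mathrm i\psi)/\ell},\qquad\xi=\frac{|w|^2+\sigma}{(1+\sigma)w}.$$

For large $\ell_0$, we have $\arg\xi=-\psi/\ell$ and

$$|\xi|=1-\frac{\delta}{R_\sigma\ell}+O\Big(\frac{\delta^2}{\ell^2}\Big)\le1-\frac{4|\psi|}{\ell^2}.$$

In the directions $\pm\vartheta$, where $0\le\vartheta\le\pi/\ell$, the convex hull of the $\ell$th roots of unity has radius $(\cos\vartheta+\sin\vartheta\tan(\pi/\ell))^{-1}\ge1-4\vartheta/\ell$. It therefore contains $\xi$. Hence $\xi=\langle Uu_0,u_0\rangle$ for some unitary $U$ with $U^\ell=I$.

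Set $u_n=w^nU^nu_0$ and $z_n=(u_n-\sigma u_{n-1})/(1-\sigma)$. Since $w\xi$ is real,

$$\langle u_n-\sigma u_{n-1},u_{n-1}-u_n\rangle=|w|^{2n-2}\big((1+\sigma)w\xi-|w|^2-\sigma\big)=0.$$

So $z_n$ is the projection of $u_{n-1}$ onto $\mathbb Cz_n$, and the step with this subspace takes $u_{n-1}$ to $u_n$. Finally, $u_\ell=Gu_0$. $\square$

Put $\theta=\exp(-8\pi R_\sigma/\ell)$. If $U$ is unitary on a subspace $X\subset Y$, then $\theta U$, extended by the identity on $X^\perp$, is a gate. Also, a single step whose set is the orthogonal complement of $X$ in $Y\otimes\mathbb C^\ell$ multiplies the $X$-component by its parameter. We call such a step a *valve on $X$*.

We next build an approximate delay. Let $r,h,\tau$ be integers with $r\ge8$, $r\mid h$, $h\ge r^2$, and $h\le\tau\le h\ell/r^4$. Put

$$\omega=\frac{r^2}{h},\quad\delta=\frac{8R_\sigma\omega}{\ell},\quad\Omega=\{\zeta:\zeta^\tau=1,\ |\arg\zeta|\le\omega\},\quad\mathbf v=\tau^{-1/2}(1,\dots,1)\in\mathbb C^\Omega.$$

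A *delay line of type $(h,\tau)$* consists of two gates on $\mathbb C^\Omega\oplus\mathbb C$. The two summands are called its *memory* and its *port*. The first gate multiplies $(\mathbf v,-1)$ by $-\theta$ and fixes the orthogonal complement of this vector. The second multiplies the $\zeta$-coordinate of the memory by $e^{-\delta}\zeta$.

Suppose that, before the $k$th application, the memory holds $y_k$ and the port is loaded with an input $p_k$. The output $q_k$ left in the port and the new memory are given by

$$s_k=\frac{1+\theta}{1+\|\mathbf v\|^2}\big(\langle y_k,\mathbf v\rangle-p_k\big),\quad q_k=p_k+s_k,\quad y_{k+1}(\zeta)=e^{-\delta}\zeta\Big(y_k(\zeta)-\frac{s_k}{\sqrt\tau}\Big).\tag{2.7}$$

Define a pulse on $\mathbb Z$ by $\phi_h=1_{[0,h-2h/r)}*u*u$, where $u=(r/h)1_{[0,h/r)}$. It takes values in $[0,1]$, vanishes outside $[0,h)$, and equals $1$ on the integer interval $\Pi(h):=[2h/r,\,h-2h/r)$.

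**Lemma 2.4.** *Starting from empty memory, a delay line of type $(h,\tau)$ produces $q=g*p$, where $g$ is real and supported in $[0,\infty)$. Moreover,*

$$|(g*\phi_h)(k)-\phi_h(k-\tau)|\le c/r,\quad\forall k\in\mathbb Z.$$

*Proof.* Write $\hat p(\xi)=\sum p_k\xi^k$ and $\eta=e^{-\delta}\xi$, and put

$$Z=\frac1\tau\sum_{\zeta\in\Omega}\frac{1+\eta\zeta}{1-\eta\zeta},\qquad\nu=(1+\|\mathbf v\|^2)\frac{1-\theta}{1+\theta}\in[0,c/\ell].$$

The last equation in (2.7) gives $\langle\hat y,\mathbf v\rangle=-\frac12(Z-\|\mathbf v\|^2)\hat s$. The other two then give

$$\hat g=1-\frac2{1+Z+\nu}.$$

Since $\operatorname{Re}Z\ge0$ for $|\eta|<1$, this function is analytic and bounded by $1$ for $|\xi|<e^\delta$. Its coefficients are real because $\Omega$ is closed under conjugation.

Let $Z_*$ be defined like $Z$, with the sum taken over all $\tau$th roots of unity. Then $Z_*=(1+\eta^\tau)/(1-\eta^\tau)$, so $1-2/(1+Z_*)=\eta^\tau$. Hence

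$$|\hat g-\eta^\tau|\le2|Z_*-Z|+2\nu.$$

At $\eta=1$, the terms with $\zeta\notin\Omega$ cancel by symmetry. If $|1-\eta|\le\omega/\pi$, these terms satisfy $|1-\eta\zeta|\ge|1-\zeta|/2$. Since $\omega\tau\ge1$, it follows that

$$|Z_*-Z|\le\frac1\tau\sum_{\zeta\notin\Omega}\frac{2|1-\eta|}{|1-\eta\zeta||1-\zeta|}\le\frac{c|1-\eta|}{\omega}.$$

If $|1-\eta|>\omega/\pi$, we use $|\hat g-\eta^\tau|\le2$ instead. In both cases, for $|\xi|=1$,

$$|\hat g(\xi)-\xi^\tau|\le c\Big(\frac{|1-\xi|+\delta}{\omega}+\frac1\ell\Big)+\delta\tau\le\frac{c}{r^2}\big(h|1-\xi|+1\big).$$

For normalized measure on the unit circle, Parseval's identity gives $\int|1-\xi||\hat\phi_h|\le2\int|\hat u|^2=2r/h$ and $\int|\hat\phi_h|\le\sqrt r$. Fourier inversion completes the proof. $\square$

Finally, we convert a parameter $\alpha$ into a gain close to $\chi(\alpha)$. Let $f_0,\dots,f_r$ be the standard basis of $\mathbb C^{r+1}$, and put $f=r^{-1/2}(f_1+\dots+f_r)$ and $\sigma'=\sqrt{1-\sigma^2}$. Let $U_i$ be the unitary that acts on two coordinates by

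$$(\xi_i,\xi_0)\mapsto(-\sigma\xi_i+\sigma'\xi_0,\ \sigma'\xi_i+\sigma\xi_0),$$

and let $Q_\alpha$ multiply $\xi_0$ by $\alpha$.

**Lemma 2.5.** *The real polynomial $\varphi(\alpha)=\langle Q_\alpha U_r\cdots Q_\alpha U_1f,f\rangle$ satisfies $|\varphi-\chi|\le c/r$ on $[a,b]$.*

*Proof.* After $i$ rounds, $\sqrt r\,\xi_0=\alpha\sigma'(1-(\alpha\sigma)^i)/(1-\alpha\sigma)$. Round $i$ therefore sets

$$\sqrt r\,\xi_i=\chi(\alpha)-\frac{\alpha(1-\sigma^2)(\alpha\sigma)^{i-1}}{1-\alpha\sigma},$$

and later rounds leave $\xi_i$ unchanged. Average over $i$. $\square$

## 3. The Iterative Scheme and Its Convergence Rates

Let $\mathcal E_N(n)$ be the supremum of $\max_id(x_n,C_i)$ for the iteration (2.1). It is taken over all Hilbert spaces, all closed convex sets $C_1,\dots,C_N$ with nonempty intersection $C$, all $x_0$ with $d(x_0,C)\le1$, and all parameter sequences in $[a,b]$. By (2.4), deleting the first step and relabeling the sets gives another admissible run. Thus $\mathcal E_N(n)$ is nonincreasing in $n$.

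Our main result is the following.

**Theorem 3.1.** *Let $-1<a<b<1$, and let $\rho$ be given by (1.4). There is $c_0=c_0(a,b)$ such that the following holds for every $\varepsilon\in(0,1)$ and every integer $J\ge0$, with $K=c_0\varepsilon^{-7}$.*

(a) *If $n\ge K^JN^{J+2}$, then $\mathcal E_N(n)\le(1+\varepsilon)^J\rho^J$.*

(b) *If $N\ge K$ and $n\le(N/K)^{J+3}$, then $\mathcal E_N(n)\ge(1-\varepsilon)^{J+1}\rho^J$. This holds already for linear subspaces of finite-dimensional spaces.*

*Proof of* (a). Fix a run and an index $i$. For integers $k\ge0$ with $kN\le n$, put

$$S(k)=d(x_n,C_i)^2+\sum_{n-kN<m\le n}R(\alpha_m)\|v_m\|^2.$$

By (2.4), $S(k)\le1$.

Let $k\ge2$ and $0\le k'\le k/2$. Starting from $\tilde x_{n-kN}=x_{n-kN}$, run the same sets with the constant parameter $\sigma$, and denote the increments by $\tilde v_m$. Summing (2.3) gives

$$\|x_n-\tilde x_n\|^2+\sum_{n-kN<m\le n}\Big[R(\alpha_m)\|v_m\|^2-(R(\alpha_m)+R_\sigma)\langle v_m,\tilde v_m\rangle+R_\sigma\|\tilde v_m\|^2\Big]\le0.\tag{3.1}$$

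By the Cauchy–Schwarz inequality, $\sum\|\tilde v_m\|^2\le cS(k)$. Lemma 2.2 then yields

$$d(\tilde x_n,C_i)^2+\sum_{n-k'N<m\le n}\|\tilde v_m\|^2\le c\,\Theta S(k),\qquad\Theta:=\frac{N(k'+N)}k.\tag{3.2}$$

We estimate (3.1) in two parts. We have $\|x_n-\tilde x_n\|\ge|d(x_n,C_i)-d(\tilde x_n,C_i)|$. So, by (3.2), the first term and the last $k'N$ summands contribute at least $S(k')-c\sqrt\Theta S(k)$. By Lemma 2.1, the other summands contribute at least $-\frac{\rho^2}{1-\rho^2}(S(k)-S(k'))$. Rearranging, we obtain

$$S(k')\le(\rho^2+c\sqrt\Theta)S(k).\tag{3.3}$$

Apply (3.3) to consecutive terms of the sequence $k_0=0$, $k_j=\lfloor K\rfloor^jN^{j+1}$ for $1\le j\le J$. Each time $\Theta\le2/\lfloor K\rfloor$, so the factor is at most $(1+\varepsilon)^2\rho^2$ when $c_0$ is large. Since $S(0)=d(x_n,C_i)^2$, this proves (a).

*Proof of* (b). We build a system in which $x_0$ releases a long, weak pulse after a long wait. Each of $J$ stages shortens the pulse by a factor comparable to $N$ and multiplies its norm by almost $\rho$. The final pulse is collected in a subspace orthogonal to one of the sets.

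*Step 1: the space.* Let $r$ be the least power of two with $r\ge c_1/\varepsilon$, where $c_1=c_1(a,b)\ge8$ is large. Choose $c_0$ so that $K\ge8r^7$. Put $\ell=\lfloor N/(2r)\rfloor$, and let $M$ be the largest power of two not exceeding $\ell/r^4$. Then $\ell\ge\ell_0$ and $M\ge N/(8r^5)\ge r^2$. The integers

$$h_j=M(M+8M/r)^{J-j},\qquad0\le j\le J,$$

are multiples of $r$, and for $j\ge1$ they satisfy

$$Mh_j\le(1-4/r)h_{j-1}=|\Pi(h_{j-1})|.\tag{3.4}$$

Let $e_1,\dots,e_M$ be the standard basis of $\mathbb C^M$. Since $M$ is a power of two, there is also an orthonormal basis $w_1,\dots,w_M$ with entries $\pm M^{-1/2}$.

Let $X_0$ be spanned by a unit vector $o_0$. For $1\le j\le J$, let $X_j$ be a copy of $\mathbb C^M\otimes\mathbb C^{r+1}$, with the unit vectors

$$\iota_j=M^{-1/2}\sum_\nu e_\nu\otimes f,\qquad\pi_{j,l}=w_l\otimes f,\qquad o_j=M^{-1/2}\sum_l\pi_{j,l}.$$

We use a delay line of type $(h_0,Mh_0)$ with port $o_0$. For each $j\ge1$ and $1\le l\le M$, we use a delay line of type $(h_j,(M+1-l)h_j)$ with port $\pi_{j,l}$, and denote its kernel from Lemma 2.4 by $g_{j,l}$.

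Put $X=\bigoplus_{j=0}^JX_j$. Let $\mathcal T$ and $\mathcal T'$ each be an orthogonal sum of $2Mh_0$ copies of $X$, called *cells*. Let $Y$ be the orthogonal sum of $X$, $\mathcal T$, $\mathcal T'$, and all the memories. The ambient space is $H=Y\otimes\mathbb C^\ell$.

*Step 2: one cycle.* A cycle performs the following operations in order.

1. For $i=1,\dots,r$, apply the gate equal to $\theta I\otimes U_i$ on each of $X_1,\dots,X_J$, followed by $M$ valves. The $\nu$th valve acts on the span of the $J$ copies of $e_\nu\otimes f_0$. Its parameter $\alpha^{(\nu)}$ depends on the cycle but not on $i$.
2. Apply the two gates of all the delay lines in parallel. This takes two gates, since the ports and memories are mutually orthogonal.
3. Apply $\theta U$, where $U$ is a unitary on $X\oplus\mathcal T\oplus\mathcal T'$ with the following properties. It sends $o_j$ to $\iota_{j+1}$ for $j<J$. It moves the orthogonal complement of these $o_j$ in $X$ to the first cell of $\mathcal T'$. It moves each cell of $\mathcal T$, except the last, to the next cell of $\mathcal T'$.
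4. Apply a valve on $\mathcal T$ with parameter $\sigma$. Call its set $C_*=\mathcal T^\perp$.
5. Apply $\theta$ times the exchange of $\mathcal T$ and $\mathcal T'$.

By Lemma 2.3, this takes $(r+4)\ell+rM+1\le N$ steps, with the same subspaces in every cycle. The remaining sets are taken equal to $H$.

We will start with zero components in $X$, $\mathcal T$, and $\mathcal T'$, and run fewer than $2Mh_0$ cycles. Hence the last cell stays empty, and operation 4 changes nothing. At the start of every cycle, $\mathcal T'$ is empty and the $X$-component is a combination of the $\iota_j$.

By Lemma 2.5, $\theta^r\varphi([a,b])$ contains $[-\rho',\rho']$ for some $\rho'\ge(1-c/r)\rho$. In cycle $k$ we may therefore select any $l_k\in\{1,\dots,M\}$ and $t_k\in[-\rho',\rho']$, and choose the valve parameters so that

$$\theta^r\varphi(\alpha^{(\nu)})=t_k\sqrt M\,w_{l_k}(\nu).$$

Operation 1 then maps $\iota_j$ to a vector with coordinate $t_k$ at the port $\pi_{j,l_k}$ and coordinate $0$ at the other ports. Let $q_j(k)$ be the $o_j$-coordinate after operation 2 of cycle $k$. If the memories with $j\ge1$ are initially empty, then

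$$q_j(k)=\frac{\theta}{\sqrt M}\sum_{s=2}^kg_{j,l_s}(k-s)\,t_s\,q_{j-1}(s-1),\qquad1\le j\le J.\tag{3.5}$$

*Step 3: the initial point.* Run the delay line with port $o_0$ by itself for times $k\le0$, with input $p_k=h_0^{-1/2}\phi_{h_0}(k+h_0)$. Let $x_0$ be the resulting memory, with all other components zero. Gates are contractions, so $\|x_0\|^2\le\sum p_k^2\le1$. This line receives no input in the cycles $k\ge1$. By Lemma 2.4,

$$q_0(k)\ge\Lambda_0:=(1-c/r)h_0^{-1/2}\quad\text{on }\Pi_0:=(M-1)h_0+\Pi(h_0).$$

*Step 4: compression.* For $j=1,\dots,J$, define

$$m_j=1+\min\Pi_{j-1},\qquad I_j=[m_j,m_j+Mh_j),\qquad\Pi_j=m_j+Mh_j+\Pi(h_j).$$

The integer intervals $I_1,\dots,I_J$ are disjoint and occur in this order. By (3.4), $I_j-1\subset\Pi_{j-1}$. Also $\max\Pi_j\le\min\Pi_{j-1}+h_{j-1}$, so

$$I_1\cup\dots\cup I_J\cup\Pi_J\subset\big((M-1)h_0,\ (M+2)h_0\big].\tag{3.6}$$

Put $q_0^*=q_0$. Define $q_j^*$ from $q_{j-1}^*$ by (3.5), with the sum restricted to $s\in I_j$. We choose $(l_s,t_s)$ on $I_j$ by induction. Suppose that $q_{j-1}^*\ge\Lambda_{j-1}>0$ on $\Pi_{j-1}$. For $s=m_j+(l-1)h_j+i$ with $1\le l\le M$ and $0\le i<h_j$, set

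$$l_s=l,\qquad t_s=\frac{\rho'\Lambda_{j-1}\phi_{h_j}(i)}{q_{j-1}^*(s-1)}\in[0,\rho'].$$

The delays align the $M$ resulting pulses. Indeed, by Lemma 2.4,

$$\begin{aligned}q_j^*(k)&=\frac{\theta\rho'\Lambda_{j-1}}{\sqrt M}\sum_{l=1}^M(g_{j,l}*\phi_{h_j})\big(k-m_j-(l-1)h_j\big)\\&\ge\theta\rho'\sqrt M\Lambda_{j-1}\big(\phi_{h_j}(k-m_j-Mh_j)-c/r\big).\end{aligned}$$

Thus $q_j^*\ge\Lambda_j:=(1-c/r)\theta\rho'\sqrt M\Lambda_{j-1}$ on $\Pi_j$. Since $h_0=M^{J+1}(1+8/r)^J$ and $|\Pi_J|=(1-4/r)M$, we obtain

$$\Big(\sum_{k\in\Pi_J}q_J^*(k)^2\Big)^{1/2}\ge(1-c/r)^{J+1}\rho^J.\tag{3.7}$$

*Step 5: passing from $q_J^*$ to $q_J$.* Outside the intervals $I_j$, fix $(l_s,t_s)$ arbitrarily. On each $I_j$, replace $t_s$ by $\varsigma_jt_s$, where $\varsigma_j=\pm1$.

By (3.5), $q_J(k)$ is a linear combination of products $t_{s_1}\cdots t_{s_J}$ with $s_1<\dots<s_J$. Multiply by $\varsigma_1\cdots\varsigma_J$ and average over all signs. A product survives exactly when each $I_j$ contains an odd number of its indices. There are $J$ indices and $J$ ordered intervals, so this means $s_j\in I_j$ for every $j$. The average is therefore $q_J^*(k)$. By the triangle inequality, some choice of signs makes (3.7) hold with $q_J$ in place of $q_J^*$.

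Stop at $n_J=N\max\Pi_J$. The values $q_J(k)$, $k\in\Pi_J$, now lie in distinct cells of $\mathcal T$. They have been multiplied by factors of at least $\theta^{2M}\ge1-c/r$. Hence, for large $c_1$,

$$d(x_{n_J},C_*)\ge(1-\varepsilon)^{J+1}\rho^J.\tag{3.8}$$

Finally, $n_J\ge N(M-1)M^{J+1}\ge M^{J+3}\ge(N/K)^{J+3}$. The monotonicity of $\mathcal E_N$ gives (b). $\square$

**Corollary 3.2.** *Fix $-1<a<b<1$. Then (1.5) holds. Moreover, let $\gamma_N$ be the supremum of all $\gamma$ such that every run of (2.1) with $N$ intersecting sets satisfies $\max_id(x_n,C_i)=O(n^{-\gamma})$. Then $\gamma_N>0$ for every $N$, and*

$$\gamma_N=\frac{\log(1/\rho)}{\log N}\Big(1+O\Big(\frac{\log\log N}{\log N}\Big)\Big)\quad\text{as }N\to\infty.\tag{3.9}$$

*Proof.* For (1.5), apply both parts of Theorem 3.1 and then let $\varepsilon\to0$. If $(1+\varepsilon)\rho<1$, part (a) also gives

$$\mathcal E_N(n)\le\rho^{-1}(N^2/n)^{\gamma},\qquad\gamma=\frac{-\log((1+\varepsilon)\rho)}{\log(KN)}>0.\tag{3.10}$$

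For the converse, let $N>K$. We combine the examples for $J=1,2,\dots$ into a single run. The order of gates and valves in a cycle does not depend on $J$, and neither does the rule converting $(l_k,t_k)$ into parameters. The intervals on the right of (3.6) are disjoint for different $J$, and Step 5 allows arbitrary choices outside them. Choosing the signs successively in $J$, we obtain one parameter sequence for which all the examples satisfy (3.8).

Take the orthogonal sum of the examples, with the $J$th initial point scaled by $1/J$. Its error at time $n_J$ is at least $J^{-1}(1-\varepsilon)^{J+1}\rho^J$. Hence

$$\gamma_N\le\frac{-\log((1-\varepsilon)\rho)}{\log(N/K)}.$$

Taking $\varepsilon=1/\log N$ here and in (3.10) proves (3.9). $\square$

The restriction to projections in the upper bound cannot simply be dropped.

**Proposition 3.3.** *Let $0<a<b<1$. There is $\delta_0>0$ with the following property. For every $n$, some run of (1.2) with two orthogonal matrices $T_1,T_2$, parameters in $\{a,b\}$, and $\|x_0\|\le1$ satisfies $\max_i\|x_n-T_ix_n\|\ge\delta_0$.*

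*Proof.* Fix a large integer $m$ and put $\omega_j=\pi2^{-j-1}/m$. Let $e_0,\dots,e_J$ be the standard basis of $\mathbb R^{J+1}$. Define a skew-symmetric matrix $K_1$ by $K_1e_j=-\omega_je_{j-1}$ and $K_1e_{j-1}=\omega_je_j$ for odd $j$, and by zero on any remaining basis vector. Define $K_2$ likewise, using even $j\ge2$.

Put $s=(1-a)/a$ and $s'=(1-b)/b$. Since $s>s'>0$, there are skew-symmetric $B_1,B_2$ with

$$sB_1+s'B_2=K_1,\qquad s'B_1+sB_2=K_2.$$

Let $T_i=e^{-B_i}$. An iteration of (1.2) applies the nonexpansive map $(I+t(I-T_i))^{-1}$ with $t\in\{s,s'\}$. By the spectral theorem, its value at $u$ lies within $c\|B_i^2u\|$ of $u-tB_iu$.

The $B_i$ are tridiagonal, with entries $O(\omega_j)$ near position $j$. Thus, on unit vectors of $\operatorname{span}\{e_{j-1},e_j\}$, a cycle with parameters $(a,b)$ differs from $e^{-K_1}$ by at most $c\omega_j^2$. The same holds for $(b,a)$ and $e^{-K_2}$.

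Start at $e_J$. For $j=J,\dots,1$, perform $2^jm$ cycles of the first kind if $j$ is odd, and of the second kind otherwise. The exact rotations take $e_j$ to $e_{j-1}$. So the final point $x$ satisfies $\|x-e_0\|\le c\sum_j2^jm\omega_j^2\le c/m$.

Since $\|B_i\|\le c/m$ and $\|K_1e_0\|=\pi/(4m)$, we get

$$\max_i\|x-T_ix\|\ge\frac{\pi}{4(s+s')m}-\frac c{m^2}=:\delta_0.$$

This is positive for large $m$ and independent of $J$. Take $J$ large and keep the last $n$ iterations. $\square$

We now return to (1.3). Recall that $A$ is *$\kappa$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$ for all $x,y$, where $\kappa>0$.

**Theorem 3.4.** *Let $T_i=P_i$, let $A$ be $\kappa$-inverse-strongly monotone, let $F$ be Lipschitz continuous, and let $x^*\in\mathrm{VI}(C,A)$. Suppose that $0<a\le\alpha_n\le b<1$ and*

$$0<\beta_n\to0,\qquad\beta_{n+1}^{-1}-\beta_n^{-1}\to0,\qquad\lambda_n=o(\beta_n).\tag{3.11}$$

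*Let $\{x_n\}$ satisfy (1.3) and be bounded, which is automatic if some $C_i$ is bounded. Then:*

(a) *$\max_id(x_n,C_i)=O(\beta_n^{\gamma/(1+\gamma)})$, with $\gamma$ as in (3.10);*

(b) *$Ax_n\to Ax^*$, and every weak cluster point of $\{x_n\}$ belongs to $\mathrm{VI}(C,A)$.*

*Proof.* Translate so that $x^*=0$, and put $g=Ax^*$. In this proof, $c$ may also depend on the data and on the sequence. By (3.11), $n\beta_n\to\infty$. Also, for each fixed $\tau$, $\beta_k/\beta_n\to1$ uniformly for $|k-n|\le\tau/\beta_n$.

The map $x\mapsto\alpha_nx_{n-1}+(1-\alpha_n)P_nx$ has Lipschitz constant at most $1-a$. Hence $x_n$ lies within $c\beta_n(1+\|x_n\|)$ of the step (2.1) from $x_{n-1}$. If some $C_i$ is bounded, this gives $\|x_{n+N}\|\le(b+o(1))\|x_n\|+c$, and boundedness follows.

For a bounded sequence, compare the last $m$ iterations with exact steps. This gives

$$d(x_n,C_i)\le c\,\mathcal E_N(m)+c\sum_{n-m<k\le n}\beta_k.$$

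The choice $m=\lfloor\beta_n^{-1/(1+\gamma)}\rfloor$ proves (a).

For (b), put

$$\Phi_i=\tfrac12d(\cdot,C_i)^2,\qquad\Phi=\sum_{i=1}^N\Phi_i,\qquad\psi(y)=\|Ay-g\|^2+|\langle g,y\rangle|.$$

We will show that $\psi(x_n)\to0$. Let $s_k=(1-\alpha_k)/\alpha_k$ and $h_k=s_k\beta_k$. Then (1.3) reads

$$x_{k-1}-x_k=h_kAx_k+s_k\nabla\Phi_k(x_k-\beta_kAx_k)+o(\beta_k).\tag{3.12}$$

By convexity and (a), uniformly for $y$ in bounded sets,

$$\langle x_{k-1}-x_k,x_k-y\rangle\ge h_k\langle Ax_k,x_k-y\rangle+s_k\big(\Phi_k(x_k)-\Phi_k(y)\big)-o(\beta_k).\tag{3.13}$$

A bounded sequence along which $\Phi\to0$ has all its weak cluster points in $C$, where $\langle g,\cdot\rangle\ge0$. Consequently,

$$\langle g,x_k\rangle\ge-o(1),\qquad\langle g,y\rangle+\Phi(y)/\beta\ge|\langle g,y\rangle|-o(1),\tag{3.14}$$

where the second estimate holds as $\beta\to0$, uniformly on bounded sets.

*Choice of an interval.* Fix an integer $L\ge2$ and let $n\to\infty$. The constants $c$ below do not depend on $L$. Put $\beta=\beta_n$, $\tau_i=L^{8^i}$, and $n_i=n-\lfloor\tau_i/\beta\rfloor$ for $0\le i\le L$. Errors of size $o(\beta_k)$ sum to $o(1)$ over $(n_L,n+N]$.

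Taking $y=0$ in (3.13) gives $\sum_{n_L<k\le n+N}\Phi_k(x_k)\le c$ for large $n$. By (3.12) and the triangle inequality,

$$\Phi(x_k)\le c\sum_{m=k}^{k+N-1}\big(\Phi_m(x_m)+\beta_m^2\big).$$

Hence some $i\in\{1,\dots,L\}$ satisfies

$$\sum_{k\in\mathcal I}\Phi(x_k)\le c/L,\qquad\mathcal I:=(n_i,n_{i-1}].\tag{3.15}$$

*A comparison sequence.* The operator $B=A+2\beta^{-1}\nabla\Phi$ is maximal monotone. Set $y_{n_i}=x_{n_i}$ and $y_k=(I+h_kB)^{-1}y_{k-1}$ for $k\in\mathcal I$. Since $\|y_k\|\le\|y_{k-1}\|+h_k\|g\|$, these points are bounded independently of $n$. With $\Delta=\psi+\Phi/\beta$, inverse-strong monotonicity and (3.14) give

$$\Delta(y_k)\le c\langle By_k,y_k\rangle+o(1).\tag{3.16}$$

Since $2h_k\langle By_k,y_k\rangle\le\|y_{k-1}\|^2-\|y_k\|^2$, it follows that $\|y_k\|\le c$ and $\sum_{k\in\mathcal I}h_k\Delta(y_k)\le c$ for large $n$. In particular, $\Delta(y_{k_0})\le c$ for some $k_0$ in the first half of $\mathcal I$.

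The convex function $\Psi=\langle g,\cdot\rangle+2\Phi/\beta$ has gradient $B-A+g$. Therefore

$$\Psi(y_{k-1})-\Psi(y_k)\ge\tfrac12h_k\big(\|By_k\|^2-\|Ay_k-g\|^2\big).$$

Summing over $k\in\mathcal I$ with $k>k_0$ gives $\sum h_k\|By_k\|^2\le c$. By monotonicity of $B$, the norms $\|By_k\|$ are nonincreasing. So $\bar y:=y_{n_{i-1}}$ satisfies $\|B\bar y\|^2\le c/\tau_i$, and (3.16) yields

$$\Delta(\bar y)\le c\tau_i^{-1/2}+o(1).\tag{3.17}$$

*Comparison with $x_n$.* Let $k\in\mathcal I$. We use (3.13), the monotonicity of $A$, the convexity of $\Phi$, and $2h_k/\beta\ge s_k$ to obtain

$$\begin{aligned}\tfrac12\|x_k-y_k\|^2-\tfrac12\|x_{k-1}-y_{k-1}\|^2&\le\langle h_kBy_k-(x_{k-1}-x_k),x_k-y_k\rangle\\&\le\frac{2h_k}\beta\big(\Phi(x_k)-\Phi(y_k)\big)+s_k\Phi_k(y_k)+o(\beta)\\&\le c\Phi(x_k)+o(\beta).\end{aligned}$$

By (3.15), $\|x_{n_{i-1}}-\bar y\|^2\le c/L+o(1)$. For $n_{i-1}<k\le n$, the estimates (3.13), (3.14), and (3.17) give

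$$\tfrac12\|x_k-\bar y\|^2-\tfrac12\|x_{k-1}-\bar y\|^2\le-h_k\langle A\bar y,x_k-\bar y\rangle+s_k\Phi(\bar y)+o(\beta)\le c\beta\tau_i^{-1/4}+o(\beta).$$

There are at most $\tau_{i-1}/\beta$ such indices, and $\tau_{i-1}\tau_i^{-1/4}\le1/L$. Thus $\|x_n-\bar y\|^2\le c/L+o(1)$. Together with (3.17), this gives $\limsup\psi(x_n)\le c/\sqrt L$. As $L$ is arbitrary, $\psi(x_n)\to0$.

In particular, $Ax_n\to g$. Let $\bar x$ be a weak cluster point. It lies in $C$ by (a), and $\langle g,\bar x\rangle=0$. Since $A$ is maximal monotone, $A\bar x=g$. Hence $\langle A\bar x,x-\bar x\rangle=\langle g,x\rangle\ge0$ for all $x\in C$. $\square$

*Remark 3.5.* Condition (3.11) holds for $\beta_n=n^{-p}$ with $0<p<1$ and $\lambda_n=\beta_n^2$. Theorem 3.4 gives weak convergence of the whole sequence when the solution is unique, and we do not claim it otherwise. The lower bounds concern the worst case over all dimensions. Formula (3.9) is asymptotic in $N$ and does not determine $\gamma_N$ for a given $N$.
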